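# Minimax limits of importance sampling with an estimated behavior policy

Claude

*Autonomous unpublished manuscript*

**Abstract**
In regular parametric policy classes, importance sampling with an estimated behavior policy is asymptotically at least as accurate as importance sampling with the true one. We ask how far this phenomenon extends when the weights may be computed by *any* method that does not look at the rewards. Error is measured in the worst case over a policy class and over bounded random returns. With $m$ trajectories, $N\ge m^2$ candidate policies, and trajectory importance ratios at most $C\ge2$, the minimax mean squared error of such methods on the hardest class has order $\min\{1,C\log N/m\}$. The true policy gives $C/m$. For approximately sparse classes built from orthonormal binary features, with bounded ratios and closed under shrinking or negating coefficients, we determine exactly when the rate $1/m$ is attainable: some $O(m)$ features must account for every policy up to squared error $O(1/m)$. For $s$-sparse policies with $p$ features and $s\le\sqrt m/\log(mp)$, the minimax rate is $[1+s\log(1+p/(ms))]/m$. This can be as large as $m^{-1/2}$, although a learned critic attains $1/m$. An example shows that a similar barrier limits variance reduction when the behavior policy is known.

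**Keywords** Reinforcement learning · Policy evaluation · Importance sampling · Minimax lower bounds

## 1 Introduction

Reinforcement learning (RL) agents must often judge a policy from a limited amount of experience produced by another policy. Importance sampling does this without modeling rewards or dynamics. It reweights the observed returns by the ratio between the action probabilities of the evaluation policy and those of the behavior policy.

Hanna et al. (2021) showed that it can pay to *estimate* the behavior policy, even when that policy is known. Their sampling error corrected (SEC) and regression importance sampling (RIS) estimators have asymptotic variance at most that of ordinary importance sampling (OIS). They also suggested that estimating a policy may be easier than learning a critic, because a correct model class is available for the policy and usually not for its value function. Causal inference has the same phenomenon (Hirano et al. 2003), along with an influential principle that adjustments should be designed without looking at outcomes (Rubin 2008).

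These findings raise a basic question: **given a correct, learnable class of behavior policies, is estimating the behavior policy enough?** Analyzing one fitting procedure cannot give a negative answer. If maximum likelihood fails, one could still try longer histories, early stopping, ensembles, bias correction, or direct estimation of the weights.

We study all of these options at once. We call an estimator *reward-free* if it is a weighted sum of returns whose weights depend, in any way, on the observed states and actions. Our results concern worst-case error over a policy class and over bounded random returns.

1. **A necessary condition for every class.** A reward-free estimator can be accurate only if the importance ratios of nearby policies lie close to a linear space of limited dimension (Theorem 1).
2. **The minimax rate for finite classes.** On the hardest class of $N\ge m^2$ policies, every reward-free estimator loses a factor $\log N$ relative to OIS, until the error reaches a constant. Maximum likelihood RIS attains this rate when $C\log N\le m$, at any horizon (Theorem 2). For small neural network policies with $d$ inputs, the loss is at least of order $d$ at sample sizes polynomial in $d$ (Corollary 1).
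3. **The exact boundary for feature-based classes.** Under the feature, closure, and sparsity assumptions of Sect. 4, we give a necessary and sufficient condition for matching the rate of OIS (Theorem 3). If the class is also invariant under permutations of the features, we find the minimax rate at every dimension (Theorem 4). A critic attains $1/m$ throughout (Proposition 1).
4. **A barrier with a known policy.** We exhibit on-policy problems in which reward-free estimators remove almost none of the Monte Carlo variance and a critic removes almost all of it (Theorem 5).

The common explanation is that weights on $m$ trajectories can correct error in about $m$ directions at little cost. A critic can use the rewards to find the one direction that matters.

Section 2 gives background. Sections 3 and 4 treat general and feature-based policy classes, and Sect. 5 treats a known behavior policy. We then discuss related work, limitations, and future work. All proofs are in the appendices.

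## 2 Background

### 2.1 Notation

A trajectory $H=(S_0,A_0,\dots,S_{l-1},A_{l-1})$ records the states and actions of one episode. Policies may depend on the whole state-action history, and $P_\pi$ is the trajectory distribution under $\pi$. Each trajectory comes with a random return $G\in[-1,1]$, whose conditional mean is $\chi(H)$. We wish to estimate the trajectory expectation

$$v:=\mathbf E[\chi(H)\mid H\sim\pi_e]$$

for a known evaluation policy $\pi_e$. The data are $m\ge3$ independent pairs $(H_i,G_i)$ collected by a behavior policy $\pi_b$ in a known class $\Pi$.

**Assumption 1** (*Support*) For every $\pi\in\Pi$, $P_{\pi_e}$ is absolutely continuous with respect to $P_\pi$.

The ratio $\rho_\pi:=dP_{\pi_e}/dP_\pi$ is a product of action probability ratios, so it can be computed without the dynamics. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, or constants depending only on a subscript.

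### 2.2 Reward-free estimators

OIS averages $\rho_{\pi_b}(H_i)G_i$. If $\rho_{\pi_b}\le C$, its mean squared error is at most $C/m$. RIS replaces $\pi_b$ with the maximum likelihood policy $\hat\pi\in\Pi$, fitted on the same trajectories.

**Definition 1** (*Reward-free estimator*) An estimator is reward-free if it has the form

$$T=W_0+\frac1m\sum_{i=1}^mW_iG_i,\tag{1}$$

where $W_0,\dots,W_m$ are arbitrary measurable functions of $H_1,\dots,H_m$ and independent internal randomness.

The weights may be biased, negative, or unbounded, and they need not come from a policy in $\Pi$. Definition 1 includes RIS with any history length and any policy learner, as well as self-normalized weights and balancing weights. It also includes doubly robust estimators whose critic is linear in the returns, such as kernel ridge regression with fixed tuning.

Let $\mathrm{MSE}(T,\Pi)$ be the supremum of $\mathbf E(T-v)^2$ over $\pi_b\in\Pi$ and all conditional distributions of $G\in[-1,1]$ given $H$. We define

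$$\mathcal R_m(\Pi):=\inf_{T\text{ reward-free}}\mathrm{MSE}(T,\Pi).$$

Our lower bounds hold even if the estimator knows the dynamics. They use a single terminal reward, so they also apply to methods that weight each time-step separately.

## 3 Estimating the behavior policy in general classes

### 3.1 Two ways to remove estimation error

We begin with an informal explanation. Suppose that a fitted policy has error $\delta\in\mathbb R^p$ in some orthonormal coordinates. To first order, importance sampling then has bias $\langle\beta,\delta\rangle$, where $\beta$ has bounded norm and depends on the rewards.

A critic estimates $\beta$ and then measures the policy error in that one direction. A reward-free estimator must work for every $\beta$, so it needs a nearly unbiased estimate of the whole vector $\delta$. Each coordinate estimated in this way adds about $1/m$ to the variance of the weights, and hence $1/m^2$ to the mean squared error. Only about $m$ coordinates fit within the error of OIS.

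A nonlinear policy learner might try to select the right coordinates. However, a deviation can be too weak to locate among many candidates while still causing bias much larger than $m^{-1/2}$.

### 3.2 Theoretical analysis

#### 3.2.1 A necessary condition

Write $D(\pi,\pi_0):=\mathbf E_{\pi_0}(dP_\pi/dP_{\pi_0}-1)^2$ for the chi-squared divergence.

**Theorem 1** *Under Assumption 1, let $T$ be reward-free with $\mathrm{MSE}(T,\Pi)\le\varepsilon^2$. For every $\pi_0\in\Pi$ and integer $k\ge m$, there is a linear space $V$ of trajectory functions, of dimension at most $k$, such that*

$$\inf_{w\in V}\mathbf E_\pi|\rho_\pi-w|\le3\varepsilon$$

*for all $\pi\in\Pi$ with $D(\pi,\pi_0)\le\min\{1,\log(k/m)/m\}$.*

*Proof* See Appendix 1.

#### 3.2.2 Finite policy classes

Learning a policy from $N$ candidates costs only $\log N$, but the candidates can span $N$ dimensions. This difference determines the minimax rate.

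**Theorem 2** *Let $C\ge2$, $N\ge2$, and $x:=C\log N/m$.*

*(a) In any environment and at any horizon, suppose that Assumption 1 holds, $|\Pi|\le N$, and $\rho_\pi\le C$ for all $\pi\in\Pi$. Then $\mathrm{MSE}(\mathrm{RIS},\Pi)\lesssim x+x^2$.*

*(b) If $N\ge m^2$, there is a problem satisfying the conditions of (a), with horizon $O(\log N)$, for which*

$$\mathcal R_m(\Pi)\gtrsim\min\{1,x\}.$$

*The same bound holds for every estimator that is a polynomial of degree at most $\log N/(2\log m)$ in the returns, with coefficients depending arbitrarily on the trajectories.*

*(c) If $N\ge m^4$, then on this problem every reward-free estimator has $|T-v|\gtrsim\min\{1,\sqrt x\}$ with probability at least $1/100$, for some behavior policy and return distribution.*

*Proof* See Appendix 2.

The estimator $T=0$ has error at most one, so (a) and (b) match for all $x$. Part (c) shows that the lower bound is not caused by rare, very large weights. For $C=2$, the hard policies need only the time-step and one bit of memory.

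#### 3.2.3 Neural network policies

The obstruction also appears in familiar parametric classes.

**Corollary 1** *Fix an integer $k\ge1$. Consider one-step episodes with $S\sim\mathcal N(0,I_d)$, actions $\pm1$, and uniform $\pi_e$. Let $\Pi$ consist of the policies $\pi(a|s)=(1+a\,n(s))/2$, where $n$ is a ReLU network with one hidden layer of $k+4$ units and $|n|\le1/2$. If $d\le m\le d^k$, then $\mathcal R_m(\Pi)\gtrsim_k d/m$. OIS has error at most $2/m$.*

*Proof* This follows from the lemma used for Theorem 2. See Appendix 2.

## 4 Estimating the behavior policy in feature-based classes

Theorem 2 concerns the hardest class of a given size. We now give matching bounds for individual classes.

### 4.1 Policy classes

**Assumption 2** (*Features*) There is a known policy $\pi_0$ with $\rho_{\pi_0}\le C$. There are known trajectory features $\phi_1,\dots,\phi_p$ with values $\pm1$ such that $1,\phi_1,\dots,\phi_p$ are orthonormal under $P_{\pi_0}$. The policies in $\Pi$ have trajectory distributions

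$$(1+f_\theta)P_{\pi_0},\qquad f_\theta:=\sum_j\theta_j\phi_j,\qquad\theta\in\Theta\subseteq\{\|\theta\|_1\le1/2\}.$$

For example, let the actions be $\pm1$ and let $\pi_0$ be uniform. Take $\phi_j=A_{t_j}\psi_j$, where $\psi_j$ is a $\pm1$ decision rule based on the history before $A_{t_j}$, and rules at the same time-step are orthogonal. Policy $\theta$ follows the rule $\mathrm{sign}(\theta_j)\psi_j$ at step $t_j$ with probability $|\theta_j|$, choosing at most one rule per episode. All other actions are uniform. For one-step episodes, this is the linear policy $\pi(a|s)=(1+a\sum_j\theta_j\psi_j(s))/2$.

**Assumption 3** (*Closure*) If $\theta\in\Theta$ and $|\theta'_j|\le|\theta_j|$ for all $j$, then $\theta'\in\Theta$.

**Assumption 4** (*Approximate sparsity*) With $\lambda:=\sqrt{\log(mp)/m}$, every $\theta\in\Theta$ satisfies $\lambda\sum_j\min\{|\theta_j|,\lambda\}\le m^{-1/2}$.

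Assumption 3 holds for sparse sets, group-sparse sets, and weighted $\ell_q$ balls. Assumption 4 holds for $s$-sparse vectors when $s\le\sqrt m/\log(mp)$. It makes the policy learnable at the usual rate $m^{-1/4}$, and we use it only for upper bounds.

### 4.2 Theoretical analysis

#### 4.2.1 Estimation with a critic

We first record that these problems can be solved at the rate of OIS. The construction adapts the debiasing idea of Wang and Shah (2020).

**Proposition 1** *Under Assumptions 2 and 4, importance sampling with an estimated policy and a soft-thresholded linear critic has $\mathrm{MSE}\lesssim C^2/m$.*

*Proof* See Appendix 4.

#### 4.2.2 When an estimated policy is enough

For $J\subseteq\{1,\dots,p\}$, let $\theta_{J^c}$ be the part of $\theta$ outside $J$. Define

$$\Lambda_m:=\min_J\left\{\frac{|J|}m+m\sup_{\theta\in\Theta}\|\theta_{J^c}\|_2^2\right\}.$$

**Theorem 3** *Under Assumptions 2–4,*

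$$\frac{1+\log(1+\Lambda_m)}m\;\lesssim\;\mathcal R_m(\Pi)\;\lesssim\;C^2\,\frac{1+\Lambda_m}m.$$

*Along any sequence of such problems with bounded $C$, we therefore have $\mathcal R_m(\Pi)=O(1/m)$ if and only if there is a set $J$ of $O(m)$ features with $\sup_{\theta\in\Theta}\|\theta_{J^c}\|_2^2=O(1/m)$.*

*Proof* See Appendices 3 and 4.

The set $J$ is chosen before any data are seen. In these classes, learning features from states and actions cannot restore the rate of OIS unless a fixed set of features already suffices.

#### 4.2.3 The minimax rate

Define

$$M(t):=\sup_{\theta\in\Theta}\sum_j\min\{\theta_j^2,t/m\},\qquad\Psi_m:=\inf_{t\ge0}\left\{M(t)+\frac{pe^{-t}}{m^2}\right\}.$$

**Theorem 4** *Under Assumptions 2–4, if $\Theta$ is invariant under permutations of the coordinates, then*

$$\mathcal R_m(\Pi)\asymp_C\frac1m+\Psi_m.$$

*In particular, let $\Theta=\{\theta:\|\theta\|_0\le s,\ \|\theta\|_1\le1/2\}$ with $1\le s\le\min\{p,\sqrt m/\log(mp)\}$. Then*

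$$\mathcal R_m(\Pi)\asymp_C\frac1m\left[1+s\log\left(1+\frac p{ms}\right)\right].\tag{2}$$

*Proof* See Appendices 3 and 4.

Equation (2) has three regimes.

| Number of features | Best reward-free estimator | With a critic, or with $\pi_b$ known |
|---|---|---|
| $p\le m$ | $1/m$ | $1/m$ |
| $m\le p\le ms$ | $p/m^2$ | $1/m$ |
| $p\ge ms$ | $(s/m)\log(ep/(ms))$ | $1/m$ |

The threshold $p\asymp m$ does not depend on the sparsity, even for $s=1$. With $p=m^3$ and $s=\lfloor\sqrt m/\log(mp)\rfloor$, the best reward-free root mean squared error has order $m^{-1/4}$. The critic attains $m^{-1/2}$.

## 5 Correcting sampling error with a known behavior policy

When $\pi_b$ is known, OIS is itself reward-free, and the question is whether it can be improved. Let $\pi_b=\pi_e=\pi_0$, and take features as in Assumption 2. Consider the returns

$$G=\frac{\mu+\epsilon\,\phi_j(H)+\sigma\xi}3.\tag{3}$$

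Here $\mu\in[-1,1]$, $\epsilon\in\{-1,1\}$, and $j$ are unknown, $\sigma\in(0,1/2)$ is fixed, and $\xi$ is an independent fair sign. The Monte Carlo estimator has mean squared error $(1+\sigma^2)/(9m)$.

**Theorem 5** *Over the returns (3), every reward-free estimator has worst-case mean squared error at least*

$$\frac{1+\sigma^2}{9m}\left(1+\frac2m+\frac m{\sigma^2p}\right)^{-1}.$$

*A learned critic attains mean squared error at most $\sigma^2/(9m)+4p2^{-m}$.*

*Proof* See Appendix 5.

Suppose that $m$ is large and $m/\sigma^2\ll p\ll\sigma^22^m/m$. The critic then removes essentially all variance except the reward noise, while no reward-free correction removes more than a vanishing fraction in the worst case.

## 6 Related work

### 6.1 Estimated behavior policies

Henmi et al. (2007) established the asymptotic benefit of an estimated sampler, and Hanna et al. (2021) brought it to RL. Zhou et al. (2025) describe how history length affects bias and variance under regularity conditions. Hirano et al. (2003) and Ertefaie et al. (2023) obtain efficient weighting estimators under smoothness or bounded-variation conditions. Su et al. (2023) study logistic propensity models of growing dimension. These papers analyze particular estimators, whereas our lower bounds cover all reward-free ones.

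Robins and Ritov (1997) and Ma et al. (2022) show that not knowing the behavior policy can hurt *every* estimator. Our separation is of a different kind. In Sect. 4, not knowing the policy costs nothing in rate, and the whole loss comes from restricting how rewards are used.

### 6.2 Weights and critics

Reward-free weights also arise in marginalized importance sampling (Liu et al. 2018) and recursive moment matching (Li and Jiang 2026). The guarantees for those methods use structural conditions that we do not impose. Affine estimators are nearly minimax for linear functionals over convex classes in Gaussian models (Donoho 1994), but need not be over nonconvex classes (Cai and Low 2004). In Sects. 3 and 4 the class of mean returns is convex, and the difficulty comes from the unknown sampling distribution.

Wang and Shah (2020) use outcomes to obtain root-$m$ estimation with a sparse logistic propensity score and arbitrary outcome regressions. Gu et al. (2026) remove first-order nuisance estimation error for black-box model classes. Our results show that nonlinear use of the outcomes can be necessary for such gains. To our knowledge, the minimax rates and the threshold proved here are new.

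### 6.3 Proof techniques

The closest earlier lower bounds are those of Derumigny and Schmidt-Hieber (2023), who show that small bias forces large variance in sparse Gaussian mean estimation. Our argument uses sparse mixture priors (Ingster and Suslina 2003) and the low-degree likelihood ratio (Kunisky et al. 2019). We restrict the degree in the returns and leave dependence on the trajectories unrestricted.

Our upper bounds combine soft thresholding (Donoho and Johnstone 1994) with bias correction on separate samples (Newey and Robins 2018). Theorem 2(a) uses the standard Hellinger bound for maximum likelihood, whose independence of the horizon was emphasized by Foster et al. (2024).

## 7 Discussion of limitations

Our lower bounds are worst-case statements at a given sample size, and the hard policies depend on $m$. They do not contradict asymptotic results at a fixed regular policy, or the empirical gains of SEC and RIS. The proofs use random returns. Apart from Theorem 2(c), the results concern mean squared error.

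Theorems 3 and 4 require binary orthonormal features, closure, and approximate sparsity. We have not determined their sharp dependence on $C$. For arbitrary classes, Theorem 1 gives only a necessary condition. Methods that use the rewards to select features or tuning parameters generally fall outside Definition 1.

## 8 Future work

One open problem is to characterize $\mathcal R_m(\Pi)$ without Assumption 3. Linear dimension alone cannot do this, because well-separated policies can be identified exactly. A second is to find the fewest returns that must be inspected before the weights are fixed in order to recover the rate of OIS. A third is to determine what changes when only state-action occupancy ratios are bounded.

## 9 Conclusion

A correct and learnable policy class does not guarantee that an estimated behavior policy can match the true one. On the hardest large finite classes, no reward-free method improves on the rate of maximum likelihood RIS. In the feature-based classes studied here, reward-free methods attain the rate of OIS exactly when about $m$ fixed features suffice. Beyond that point, attaining this rate requires nonlinear use of the rewards, and a simple critic is enough.

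## Appendix 1: General lower bounds

Fix $\pi_0\in\Pi$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(P_{\pi_0})$. The *null instance* has behavior policy $\pi_0$ and independent fair signs as returns. Its value is zero. We write $\mathbf E_0$ for expectation under it.

**Proof of Theorem 1** The null instance gives

$$\mathbf E_0W_0^2+m^{-2}\sum_i\mathbf E_0W_i^2=\mathbf E_0T^2\le\varepsilon^2.$$

For a list $z$ of $m-1$ trajectories, insert $h$ in position $i$ and evaluate $W_i$. Average over $i$ and the internal randomness, and call the result $K(h,z)$. By Jensen's inequality, the integral operator

$$K:L^2(P_{\pi_0}^{m-1})\to L^2(P_{\pi_0})$$

has squared Hilbert–Schmidt norm at most $m\varepsilon^2$. Let $V$ be the span of its top $k$ left singular vectors. The remaining singular values are at most $\varepsilon\sqrt{m/k}$.

Take $\pi$ as in the theorem and put $L_\pi:=dP_\pi^{m-1}/dP_{\pi_0}^{m-1}$. Then $\|L_\pi\|^2=(1+D(\pi,\pi_0))^{m-1}\le k/m$. Thus $KL_\pi$ is within $\varepsilon$ of $V$ in $L^2(P_{\pi_0})$. By Cauchy–Schwarz and $D\le1$, it is within $\sqrt2\,\varepsilon$ of $V$ in $L^1(P_\pi)$.

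For mean return $\chi$, the bias of $T$ is $\mathbf E_\pi W_0+\mathbf E_\pi[(KL_\pi-\rho_\pi)\chi]$. Taking $\chi=\pm\,\mathrm{sign}(KL_\pi-\rho_\pi)$ gives $\mathbf E_\pi|KL_\pi-\rho_\pi|\le\varepsilon$. The triangle inequality completes the proof. ∎

A statistic has *degree at most $q$* if it is a polynomial of that degree in the returns, with coefficients depending on the trajectories and internal randomness. Reward-free estimators have degree at most one.

**Lemma 1** *Let $(f,u)$ be a random pair of trajectory functions with finitely many possible values and $|f|,|u|\le1/2$. Suppose that $(1+f)P_{\pi_0}$ is always the distribution of a policy in $\Pi$. Let $(f',u')$ be an independent copy, and define*

$$v_{f,u}:=\mathbf E_{\pi_e}\frac u{1+f},\qquad B_q^2:=\sum_{k=0}^q\binom mk\mathbf E\left[\langle u,u'\rangle^k(1+\langle f,f'\rangle)^{m-k}\right].$$

*(i) Every estimator of degree at most $q$ has $\mathrm{MSE}(T,\Pi)\ge(\mathbf Ev_{f,u})^2/(1+B_q)^2$.*

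*(ii) Suppose that $v_{f,u}\ge b>0$ always and $B_2\le2$. Then every reward-free estimator has $|T-v|>b/16$ with probability greater than $1/100$ in some instance.*

*Proof* Associate with $(f,u)$ the instance with trajectory distribution $(1+f)P_{\pi_0}$ and $\pm1$ returns of mean $u/(1+f)$. Its value is $v_{f,u}$. Its likelihood ratio against the null is

$$\prod_i\bigl(1+f(H_i)+G_iu(H_i)\bigr).$$

Let $\bar{\mathbf E}$ denote expectation under the mixture of these instances. Under the null, the monomials $\prod_{i\in I}G_i$ are orthonormal given the trajectories. Expanding the product shows that the part of the mixture likelihood ratio of degree at most $q$ has norm $B_q$. Hence every statistic $Z$ of degree at most $q$ satisfies

$$|\bar{\mathbf E}Z|\le B_q(\mathbf E_0Z^2)^{1/2}.\tag{4}$$

For (i), let $\varepsilon^2=\mathrm{MSE}(T,\Pi)$. Then $\mathbf E_0T^2\le\varepsilon^2$ and $|\bar{\mathbf E}T-\mathbf Ev_{f,u}|\le\varepsilon$. Now apply (4).

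For (ii), put $\varepsilon=b/16$ and suppose that the error exceeds $\varepsilon$ with probability at most $0.01$ in every instance. Let $Q^2:=W_0^2+m^{-2}\sum_iW_i^2$. Under the null and given the weights, $T$ has second moment $Q^2$ and fourth moment at most $3Q^4$. When $Q>0$, the Paley–Zygmund inequality gives $|T|>Q/2$ with conditional probability at least $3/16$. Thus $Q>2\varepsilon$ has null probability at most $0.06$. By (4), its mixture probability is at most $2\sqrt{0.06}<1/2$.

The statistic $T^2\mathbf 1\{Q\le2\varepsilon\}$ has degree at most two, so (4) bounds its mixture expectation by $14\varepsilon^2$. By Markov's inequality, $|T|\ge b/2$ has mixture probability below $1/2+56/256<3/4$. The assumed accuracy makes this probability at least $0.99$, a contradiction. ∎

Taking $f=0$ and $u=1/(2\sqrt m)$ in (i) gives, for every nonempty class,

$$\mathcal R_m(\Pi)\gtrsim1/m.\tag{5}$$

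## Appendix 2: Finite classes and neural networks

**Proof of Theorem 2(a)** Fix $z>0$ and put $L=\log N+z$. Let $h_\pi^2:=\int(\sqrt{dP_\pi}-\sqrt{dP_{\pi_b}})^2$. The dynamics cancel from the likelihood ratio of $\pi$ to $\pi_b$, and the square root of this ratio has expectation at most $e^{-mh_\pi^2/2}$. The ratio is at least one at $\hat\pi$. Markov's inequality and a union bound give $h_{\hat\pi}^2\le2L/m$ with probability at least $1-e^{-z}$.

For each $\pi$, we have $\mathbf E_\pi[\rho_\pi\chi]=v$ and $\mathbf E_\pi\rho_\pi^2\le C$. The triangle and Cauchy–Schwarz inequalities give

$$(\mathbf E_{\pi_b}\rho_\pi^2)^{1/2}\le\sqrt C+Ch_\pi,\qquad|\mathbf E_{\pi_b}[\rho_\pi\chi]-v|\le h_\pi(2\sqrt C+Ch_\pi).$$

By Bernstein's inequality, with probability at least $1-2e^{-z}$, all $\pi\in\Pi$ satisfy

$$\left|\frac1m\sum_i\rho_\pi(H_i)G_i-\mathbf E_{\pi_b}[\rho_\pi\chi]\right|\le(\sqrt C+Ch_\pi)\sqrt{\frac{2L}m}+\frac{4CL}{3m}.$$

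Thus $|\mathrm{RIS}-v|\le5\sqrt{CL/m}+6CL/m$ with probability at least $1-3e^{-z}$. Integrating over $z$ proves the claim. ∎

**Proof of Theorem 2(b) and (c)** Put

$$c=C/2,\qquad p=\lfloor(N-1)/2\rfloor\ge N/3,\qquad r^2=\min\{1/4,\ c\log N/(2m)\}.$$

An episode has one initial action followed by $\lceil\log_2N\rceil$ further actions, all in $\{-1,1\}$. Let $\gamma$ indicate that the initial action is $+1$. This has probability $1/c$ under $\pi_0$ and probability one under $\pi_e$. Both policies choose the later actions uniformly.

Let $\phi_1,\dots,\phi_p$ be the products of distinct nonempty subsets of the later actions. The class consists of $\pi_0$ and the $2p$ policies with densities $1\pm r\gamma\phi_j$ relative to $P_{\pi_0}$. When $\gamma=1$, such a policy tracks the running product and biases the last action in its subset. All importance ratios are at most $c/(1-r)\le C$.

Choose $j$ and a sign $\epsilon$ uniformly. Apply Lemma 1 with $f=\epsilon r\gamma\phi_j$ and $u=-\epsilon\gamma\phi_j/2$. Then

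$$v_{f,u}=\frac r{2(1-r^2)}\ge\frac r2.$$

Both inner products in $B_q^2$ vanish unless $j=j'$. In that case, $|\langle f,f'\rangle|=r^2/c$ and $|\langle u,u'\rangle|\le1/4$. For $q\ge1$ with $m^q\le\sqrt N$,

$$B_q^2\le1+\frac{e^{mr^2/c}}p\sum_{k\le q}\binom mk4^{-k}\le1+\frac{\sqrt N\,m^q}p\le4.$$

The two parts of Lemma 1 now give (b) and (c). ∎

**Proof of Corollary 1** Consider continuous piecewise linear functions with knots $0,1,\dots,k+3$ that vanish outside $[0,k+3]$. They form a space of dimension $k+2$, and each uses at most $k+4$ ReLU units. Choose a nonzero member $\psi$, with $|\psi|\le1$, that is orthogonal under $\mathcal N(0,1)$ to all polynomials of degree at most $k$.

Draw $w$ uniformly from $\{\pm d^{-1/2}\}^d$ and draw a fair sign $\epsilon$. With $\pi_0=\pi_e$, put

$$r^2=\frac d{8m},\qquad f(s,a)=\epsilon ra\psi(w^\top s),\qquad u=-\frac f{2r}.$$

Symmetry in $a$ gives $v_{f,u}=\mathbf E_{\pi_e}[f^2/(2r(1-f^2))]\gtrsim_kr$.

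Let $\tau=w^\top w'$. The Hermite expansion of $\psi$ gives $|\mathbf E[\psi(w^\top S)\psi(w'^\top S)]|\le|\tau|^{k+1}\le\tau^2$. Averaging over $\epsilon\epsilon'$ and using $\sinh y\le ye^y$, we obtain

$$B_1^2\le\mathbf Ee^{d\tau^2/8}+md\,\mathbf E[\tau^{2k+2}e^{d\tau^2/8}]\lesssim_k1+md^{-k}.$$

The last step uses Hoeffding's bound $\Pr(\sqrt d|\tau|>z)\le2e^{-z^2/2}$. Lemma 1(i) completes the proof. ∎

## Appendix 3: Lower bounds for feature-based classes

This appendix uses Assumptions 2 and 3. In particular, $0\in\Theta$, so $\pi_0\in\Pi$.

**Lemma 2** *Let $a$ be a random nonnegative vector in $\Theta$ with finitely many possible values and $\|a\|_2=r\in(0,1/4]$. Let $a'$ be an independent copy, put $y_j=ma_ja'_j$, and define*

$$F(z):=\mathbf E\prod_j\left(\cosh y_j+z\frac{a_ja_j'}{r^2}\sinh y_j\right).$$

*If $F(0)+m(F(1)-F(0))\le4$, then $\mathcal R_m(\Pi)\ge r^2/576$.*

*Proof* Draw independent fair signs $\epsilon_j$. We apply Lemma 1 to

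$$f=\sum_j\epsilon_ja_j\phi_j,\qquad u=-\tfrac12\sin(f/r).$$

We first bound the value. Fix $a$ and a trajectory, and average over the signs. By symmetry,

$$\mathbf E\frac u{1+f}=\frac12\mathbf E\frac{f\sin(f/r)}{1-f^2}.$$

Since $\sin z\ge5z/6$ on $[0,1]$ and $\prod_j\cos(a_j/r)\ge1/2$,

$$\mathbf E[f\sin(f/r)]=\sum_ja_j\sin(a_j/r)\prod_{k\ne j}\cos(a_k/r)\ge\frac{5r}{12}.$$

Restoring the denominator changes this expectation by at most $\frac43\mathbf E|f|^3\le\frac43\sqrt3\,r^3\le r/6$. Therefore $\mathbf Ev_{f,u}\ge r/8$.

We next bound $B_1$. Taking the imaginary part of $\prod_j(\cos(a_j/r)+\mathrm i\,\epsilon_j\phi_j\sin(a_j/r))$ gives

$$\sin(f/r)=\sum_{I\ne\emptyset}c_I(a)\prod_{j\in I}\epsilon_j\phi_j,\qquad|c_I(a)|\le\prod_{j\in I}\frac{a_j}r.$$

Put $\eta_j=\epsilon_j\epsilon'_j$ and $\eta_I=\prod_{j\in I}\eta_j$. Given $a,a',\eta$, the mean of $\langle u,u'\rangle$ is $\frac14\sum_Ic_I(a)c_I(a')\eta_I$. Also, $\langle f,f'\rangle=X:=\sum_ja_ja'_j\eta_j$.

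All moments $\mathbf E_\eta[\eta_IX^k]$ are nonnegative. Comparing power series therefore gives, for $0\le n\le m$ and any $I$,

$$0\le\mathbf E_\eta[\eta_I(1+X)^n]\le\mathbf E_\eta[\eta_Ie^{mX}]=\prod_{j\in I}\sinh y_j\prod_{j\notin I}\cosh y_j.$$

The degree-zero term of $B_1^2$ is thus at most $F(0)$. Summing over nonempty $I$ bounds the degree-one term by $m(F(1)-F(0))$. Hence $B_1\le2$, and Lemma 1(i) applies. ∎

**Lower bound in Theorem 3** By (5), we may assume that $\Lambda_m\ge e^4$. Put

$$t=\tfrac14\log\Lambda_m,\qquad r^2=t/m,\qquad\kappa=e^{-2t}/m^2.$$

Taking $J=\emptyset$ shows that $\Lambda_m\le m/4$, so $r\le1/4$. Moreover, $\Lambda_m>2te^{2t}+t$. Hence, whenever $|J|\le2mte^{2t}=2r^2/\kappa$, some $\theta\in\Theta$ has $\|\theta_{J^c}\|_2>r$. By Assumption 3, $\Theta$ then contains a nonnegative vector of norm $r$ that vanishes on $J$.

Fix an integer $L\ge2r^2/\kappa$. Choose such vectors $a^1,\dots,a^L$ in order, making $a^i$ vanish on

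$$J_i:=\Bigl\{j:\frac1L\sum_{k<i}(a^k_j)^2\ge\frac\kappa2\Bigr\}.$$

This is possible because $|J_i|\le2r^2/\kappa$. Let $a$ be uniform on this list. For every $j$, we have $\mathbf Ea_j^2\le\kappa/2+r^2/L\le\kappa$.

Put $Z=\sum_jy_j^2$. Since $\sum_jy_j\le t$, we have $Z\le t^2$ and $\log\prod_j\cosh y_j\le\min\{t,Z/2\}$. Also,

$$\mathbf EZ=m^2\sum_j(\mathbf Ea_j^2)^2\le e^{-2t}r^2.$$

Using $e^z-1\le ze^z$ and $\tanh y\le y$, we obtain

$$F(0)\le1+\tfrac12e^t\,\mathbf EZ\le2,$$

$$F(1)-F(0)\le e^t\,\mathbf E(e^{Z/t}-1)\le\frac{e^{2t}\,\mathbf EZ}t\le\frac1m.$$

Lemma 2 gives $\mathcal R_m(\Pi)\gtrsim t/m$. ∎

**Lower bound in Theorem 4** If $p=1$ or $\Theta=\{0\}$, (5) suffices. Otherwise, $M$ is continuous, nondecreasing, and not identically zero, with $M(0)=0$. So there is a $t>0$ with $M(t)=pe^{-t}/m^2$, and $\Psi_m\le2M(t)$. Put $r^2=M(t)/4\le1/16$.

Choose $\theta$ attaining at least three quarters of the supremum defining $M(t)$. Clip its magnitudes at $\sqrt{t/m}$, keep the $\lfloor p/2\rfloor$ largest, and shrink if necessary. This gives positive numbers $\alpha_1,\dots,\alpha_n$ with

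$$n\le p/2,\qquad\sum_b\alpha_b^2=r^2,\qquad t_b:=m\alpha_b^2\le t.$$

Every placement of these numbers in distinct coordinates belongs to $\Theta$.

Choose disjoint blocks of coordinates of sizes $p_b=\lceil m\sinh t_b\rceil$. They fit because

$$\sum_bp_b\le p/2+m^2r^2e^t=3p/4.$$

Form $a$ by placing each $\alpha_b$ at an independent uniform position in its block. Then

$$F(z)=\prod_b\left(1+\frac{\cosh t_b-1}{p_b}+z\frac{\alpha_b^2}{r^2}\frac{\sinh t_b}{p_b}\right).$$

We have $\sinh t_b/p_b\le1/m$ and $\cosh y-1\le(y/2)\sinh y$. Thus $F(0)\le e^{r^2/2}$ and $F(1)\le e^{1/m}F(0)$. It follows that $F(0)+m(F(1)-F(0))\le e^{1+r^2/2}<4$. Lemma 2 gives $\mathcal R_m(\Pi)\gtrsim\Psi_m$. ∎

**Evaluation for sparse classes** Here $M(t)\le st/m$ for all $t$. For $t\le\log(mp)$, taking $s$ equal coordinates gives

$$M(t)\ge s\min\{t/m,\ 1/(4s^2)\}\ge st/(4m).$$

The minimum of $st/m+pe^{-t}/m^2$ is attained at $t=\max\{0,\log(p/(ms))\}$ and has order $(s/m)\log(1+p/(ms))$. Values $t>\log(mp)$ cannot improve this order, because then $M(t)\ge s\log(mp)/(4m)$. So $\Psi_m$ has the order stated in (2). ∎

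## Appendix 4: Upper bounds for feature-based classes

This appendix uses Assumptions 2 and 4. Split the data into three folds of size $n=\lfloor m/3\rfloor\ge m/5$. Write $\rho_0=\rho_{\pi_0}$, let $\theta$ be the true parameter, and define $\mathrm{soft}(y,\tau)=\mathrm{sign}(y)(|y|-\tau)_+$. Orthonormality gives

$$\mathbf E_\theta\ph_j=\theta_j,\qquad\mathbf E_\theta f_w^2\le\tfrac32\|w\|_2^2\quad\text{for all }w\in\mathbb R^p.\tag{6}$$

### Appendix 4.1: The initial policy estimate

Soft-threshold the first-fold feature means at $4\lambda$ to obtain $\hat\theta$. Replace it by zero if its $\ell_1$ norm exceeds $1/2$. Write $\hat f=f_{\hat\theta}$ and $\delta=\theta-\hat\theta$.

By Hoeffding's inequality, all feature means are within $4\lambda$ of their expectations with probability at least $1-2/m$. On this event, $|\hat\theta_j|\le|\theta_j|$ and $|\delta_j|\le\min\{|\theta_j|,8\lambda\}$. Assumption 4 then gives

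$$\lambda\|\delta\|_1\le8/\sqrt m,\qquad\|\delta\|_2^2\le64/\sqrt m.\tag{7}$$

Since $\|\delta\|_2\le1$ always, $\mathbf E\|\delta\|_2^4\lesssim1/m$.

Condition on the first fold and define

$$\beta_j:=\mathbf E_\theta\frac{\rho_0G\phi_j}{(1+\hat f)^2}.$$

Bessel's inequality gives $\|\beta\|_2\le6C$. Using $1+f_\theta=1+\hat f+f_\delta$, we obtain the identity

$$\mathbf E_\theta\frac{\rho_0G}{1+\hat f}-v=\beta^\top\delta-\mathbf E_{\pi_0}\frac{\rho_0\chi f_\delta^2}{(1+\hat f)^2}.\tag{8}$$

The last term is at most $4C\|\delta\|_2^2$ in absolute value. It contributes $O(C^2/m)$ to the mean squared errors below.

### Appendix 4.2: The reward-free estimator

Choose $t_j\in[0,\infty]$ and put $\tau_j=\sqrt{2t_j/n}$. Let $Y_j$ be the second-fold mean of $\phi_j$, and set $\tilde\theta_j=\mathrm{soft}(Y_j,\tau_j)$. The estimator $T$ is the third-fold average of

$$\rho_0\left(\frac1{1+\hat f}-\frac{f_{\tilde\theta-\hat\theta}}{(1+\hat f)^2}\right)G.$$

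It is reward-free. By (8), its bias given the first two folds is $\beta^\top(\theta-\tilde\theta)$, plus the remainder already bounded. By (6), its conditional variance is $O(C^2(1+\|\tilde\theta\|_2^2)/m)$. Three estimates control these terms.

*Bias of $\tilde\theta$.* The difference $\theta_j-\mathbf E\tilde\theta_j$ is the expectation of $Y_j$ clipped to $[-\tau_j,\tau_j]$. Couple $Y_j$ monotonically with an average $Y_j^0$ of $n$ fair signs, so that $\mathbf E|Y_j-Y_j^0|=|\theta_j|$. Clipping is odd and 1-Lipschitz. Therefore

$$|\theta_j-\mathbf E\tilde\theta_j|\le\min\{|\theta_j|,\tau_j\}.$$

*Variance in direction $\beta$.* Fix all second-fold trajectories except $H_i$. Because $\phi_j(H_i)$ takes only two values, $\tilde\theta_j$ is an affine function of it, with slope at most $1/n$ in absolute value. By (6), the conditional variance of $\beta^\top\tilde\theta$ is at most $3\|\beta\|_2^2/(2n^2)$. Given the first fold, the Efron–Stein inequality yields

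$$\mathrm{Var}(\beta^\top\tilde\theta)\le\frac{3\|\beta\|_2^2}{2n}.$$

*Size of $\tilde\theta$.* We have $|\tilde\theta_j|\le|\theta_j|+(|Y_j-\theta_j|-\tau_j)_+$. Hoeffding's inequality gives

$$\mathbf E(|Y_j-\theta_j|-\tau_j)_+^2\le\int_0^\infty4ze^{-n(\tau_j^2+z^2)/2}\,dz=\frac{4e^{-t_j}}n.$$

Combining these estimates,

$$\mathrm{MSE}(T,\Pi)\lesssim C^2\left(\frac1m+\sup_{\theta\in\Theta}\sum_j\min\Bigl\{\theta_j^2,\frac{t_j}m\Bigr\}+\frac1{m^2}\sum_je^{-t_j}\right).$$

For the upper bound in Theorem 3, take $t_j=0$ on $J$ and $t_j=\infty$ elsewhere. For Theorem 4, take every $t_j=t$ and minimize over $t$. ∎

### Appendix 4.3: Proof of Proposition 1

Estimate each $\beta_j$ by its second-fold sample average, and soft-threshold at $16C\lambda$ to obtain $\hat\beta_j$. The summands are bounded by $4C$. With probability at least $1-2/m$, Hoeffding's inequality gives

$$\|\hat\beta\|_2\le\|\beta\|_2,\qquad\|\hat\beta-\beta\|_\infty\le32C\lambda.$$

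The critic is $f_{\hat\beta}$. Average

$$\frac{\rho_0G}{1+\hat f}-f_{\hat\beta}+\hat\beta^\top\hat\theta$$

over the third fold, and clip the result to $[-1,1]$.

On the two events above, the conditional variance before clipping is $O(C^2/m)$. By (7) and (8), the absolute conditional bias is at most

$$32C\lambda\|\delta\|_1+4C\|\delta\|_2^2\lesssim C/\sqrt m.$$

Clipping cannot increase the error, and it limits the contribution of the complementary events to $16/m$. ∎

## Appendix 5: Proof of Theorem 5

For the lower bound, draw $\mu$ and $\epsilon$ as independent fair signs and draw $j$ uniformly. Put $w_i=W_i/m$, and define

$$\Gamma_{ik}:=\frac1p\sum_j\phi_j(H_i)\phi_j(H_k),\qquad\Sigma:=\Gamma+\sigma^2I.$$

Given the trajectories and weights, nine times the average squared error is

$$9W_0^2+(\mathbf 1^\top w-1)^2+w^\top\Sigma w\ \ge\ \frac1{1+\mathbf 1^\top\Sigma^{-1}\mathbf 1}.\tag{9}$$

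The inequality follows by minimizing the quadratic in $w$.

Put $b=1+\sigma^2$ and $E=\Gamma-I$, so that $\Sigma=bI+E$. The diagonal of $E$ is zero. Independence and orthonormality give $\mathbf E[\mathbf 1^\top E\mathbf 1]=0$ and $\mathbf E\|E\mathbf 1\|_2^2=m(m-1)/p$. Since $\Sigma\succeq\sigma^2I$,

$$\Sigma^{-1}=\frac Ib-\frac E{b^2}+\frac{E\Sigma^{-1}E}{b^2}\preceq\frac Ib-\frac E{b^2}+\frac{E^2}{b^2\sigma^2}.$$

Thus $\mathbf E[\mathbf 1^\top\Sigma^{-1}\mathbf 1]\le m/b+m^2/(b^2\sigma^2p)$. Jensen's inequality in (9), together with $1\le b\le2$, proves the lower bound.

For the upper bound, choose any $f\in\{\pm\phi_1,\dots,\pm\phi_p\}$ whose residuals $3G_i-f(H_i)$ lie in an interval of length $2\sigma$. The true function $\epsilon\phi_j$ qualifies. Return the average of $G_i-f(H_i)/3$.

The difference between two candidates takes values in $\{-2,0,2\}$, and $4\sigma<2$. So a wrong candidate can qualify only if its difference from the true function is constant on the sample. Each value of this difference has probability at most $1/2$. By a union bound, a wrong candidate qualifies with probability at most $2p\cdot2^{1-m}$.

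With the true candidate, the error is $\sigma\sum_i\xi_i/(3m)$. With any candidate, its absolute value is at most one. The stated bound follows. ∎
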